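# On the densities at which the Gardner formula holds

Claude

*Autonomous unpublished manuscript*

Let $(J_{ik})$ be i.i.d. standard Gaussians and $M=\lfloor\alpha N\rfloor$. For a potential $u$, put
$$S_k:=\frac1{\sqrt N}\sum_{i=1}^NJ_{ik}\sigma_i,\qquad Z_N:=\sum_{\sigma\in\{-1,1\}^N}\exp\sum_{k=1}^Mu(S_k),\qquad f_N(\alpha,u):=\frac1N\mathbb E\log Z_N .$$
For which densities $\alpha$ does $f_N(\alpha,u)$ converge to Gardner's expression
$$\mathrm{RS}(\alpha,u):=\log2-\frac{\alpha r}2(1-q)+E\log\cosh(\sqrt{\alpha r}Z)+\alpha E_Z\log E_{Z'}e^{u(\sqrt qZ+\sqrt{1-q}Z')}\ ?$$
Here $Z,Z'$ are independent standard Gaussians, and
$$q=E\operatorname{th}^2(\sqrt{\alpha r}Z),\qquad r=E\psi_q^2(\sqrt qZ),\qquad \psi_q(x):=\frac{d}{dx}\log Ee^{u(x+\sqrt{1-q}Z)}.\tag{1}$$

The formula comes from Gardner–Derrida (1988). Talagrand proved it for small $\alpha$ (*Mean Field Models for Spin Glasses*, Chapters 2 and 9). Bolthausen's talk *On the Gardner formula for the perceptron* (Luminy 2018, joint work with Nakajima) proposes a proof by conditioning on the TAP iterates. Bolthausen–Nakajima–Sun–Xu (arXiv:2111.02855) carried this out, again for small $\alpha$.

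The convergence theorem for the iterates in that talk does not require $\alpha$ to be small. It assumes that $\psi_q'$ is bounded, that (1) has a unique solution, and that
$$\mathrm{AT}(\alpha,u):=\alpha\,E\cosh^{-4}(\sqrt{\alpha r}Z)\;E\big[\psi_q'(\sqrt qZ)^2\big]\le1 .$$
One may hope that the formula extends to this range, or at least that it holds below one critical density and fails above it. We show that, even under these three assumptions, a suitable potential makes it fail on any prescribed compact set of densities and hold away from that set.

Write $\langle\cdot\rangle$ for the Gibbs average, $\nu:=\mathbb E\langle\cdot\rangle$, and $R_{12}:=N^{-1}\sum_i\sigma_i^1\sigma_i^2$.

**Theorem.** *Let $\bar\alpha,\delta>0$, and let $F\subset(0,\bar\alpha]$ be nonempty and compact. There is a smooth, compactly supported $u:\mathbb R\to\mathbb R$ with the following properties.*

*a) For every $\alpha\in(0,\bar\alpha]$, the equations (1) have exactly one solution, $\psi_q'$ is bounded, and $\mathrm{AT}(\alpha,u)\le3/4$.*

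*b) If $\alpha\in(0,\bar\alpha]$ and $\operatorname{dist}(\alpha,F)\ge2\delta$, then*
$$\lim_{N\to\infty}f_N(\alpha,u)=\mathrm{RS}(\alpha,u),\qquad\lim_{N\to\infty}\nu\big((R_{12}-q)^2\big)=0.$$

*c) If $\alpha\in F$, then*
$$\limsup_{N\to\infty}f_N(\alpha,u)<\mathrm{RS}(\alpha,u),\qquad\liminf_{N\to\infty}\operatorname{Var}_\nu(R_{12})>0 .$$

*The same holds with a convex, increasing, Lipschitz $u$ in place of a compactly supported one.*

So adding patterns can destroy and restore replica symmetry any given number of times, without the de Almeida–Thouless line being crossed.

**Remark:** This cannot happen when the formula is the annealed one, as for even $u$ with $q=0$. By Jensen's inequality, $\log\mathbb EZ_N-\mathbb E\log Z_N$ is nondecreasing in $M$, so the annealed formula holds on an interval.

**Remark:** For half-spaces, Ding–Sun (arXiv:1809.07742) and Huang (arXiv:2404.18902) determined the capacity subject to numerical conditions, for which Shmalo (arXiv:2607.11010) reports a computer-assisted verification. For bounded Borel $u$, a variational formula at all densities is given in OpenAI's preprint *The free energy of the Ising random perceptron* (2026). We do not use it; our question is where the limit reduces to RS.

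It is known that a local stability condition need not imply replica symmetry; see Mourrat–Schertzer (arXiv:2602.04383) for mixed $p$-spin models. Re-entrance in the temperature appears in physics as inverse freezing (Crisanti–Leuzzi, Phys. Rev. Lett. 95, 2005). We know of no earlier proof that the Gardner formula can fail at one density and hold at a larger one.

The construction rests on two points:

- For the linear potential $\lambda x$, the Gibbs measure is a product measure with overlap about $\alpha\lambda^2$. We add to $e^{u}$ steep exponentials with tiny weights, indexed by labels $b$ near $F$. Expanding the product over $k$ lets each pattern choose a label, and very few do.
- The patterns which choose a label behave like a random energy model. Labels $b<\alpha$ are suppressed by the overlap. Labels just above $\alpha$ run out of entropy, and the formula fails. Labels well above $\alpha$ are harmless.

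## The potential

Decreasing $\delta$ and increasing $\bar\alpha$, we may assume $2\delta\le\min F$ and $\max F+\delta\le\bar\alpha$. Let $H$ be the set of densities in b), and
$$B:=\{b:\operatorname{dist}(b,F)\le\delta\}\subset[\delta,\bar\alpha],\qquad\kappa:=1+\min(\delta/\bar\alpha,\,1/10).$$
The set $B$ is a finite union of intervals, at distance at least $\delta$ from $H$. For small $\lambda>0$, set
$$\ell:=4\log\frac1\lambda,\qquad\varepsilon:=\frac{\lambda^4}{2\ell},\qquad w_1:=\frac{\kappa\varepsilon}\ell,\qquad B_\lambda:=B\cap\ell^{-1}\mathbb Z,\qquad a_b:=\frac1\lambda\sqrt{\frac{2\ell}b}.$$
With $e_n(x):=e^{nx-n^2/2}$ and $0\le w\le w_1$, define
$$u_w:=\log\Big(e_\lambda+w\sum_{b\in B_\lambda}e_{\lambda+a_b}\Big).$$
This function is convex, increasing, and Lipschitz with constant $L:=\lambda+\max_ba_b$. The convex example is $u_{w_1}$. The compactly supported example will be a cutoff of it.

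**Conventions.** The constants $C,c>0$, and those in $O(\cdot)$, depend only on $F,\delta,\bar\alpha$. An accuracy $\eta>0$ is always sufficiently small, and $\lambda$ is sufficiently small given $\eta$. The symbol $o(1)$ refers to $\lambda\to0$, uniformly in $\alpha\le\bar\alpha$ and $w\le w_1$. The limit $N\to\infty$ is taken last, with everything else fixed; $o_N(1)$ and "w.h.p." (with $\mathbb P$-probability tending to one) refer to it. We often use
$$\varepsilon a_b^2=\lambda^2/b,\qquad L^2\le C\ell/\lambda^2,\qquad w_1\#B_\lambda\le C\varepsilon\le e^{-\ell},\qquad\lambda^5\ll\varepsilon\ll\lambda^4 .$$

## The fixed point equations

Let $T(s):=E\operatorname{th}^2(\sqrt sZ)$ and $\Lambda(s):=E\log\cosh(\sqrt sZ)-s/2$. Then $0\le T'\le1$, $T(s)=s+O(s^2)$, and $\Lambda'=-T/2$. For the affine potential $u_0$,
$$\lim_Nf_N(\alpha,u_0)=\mathrm{RS}(\alpha,u_0)=f_0:=\log2+\Lambda(\alpha\lambda^2).$$
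For general $w$ we have $Ee^{u_w(x+\sqrt{1-q}Z')}=e^{\lambda x-q\lambda^2/2}(1+Y)$, where
$$Y:=\sum_{b\in B_\lambda}Y_b,\qquad Y_b:=w\exp\big(a_bx-qa_b^2/2-q\lambda a_b\big).$$
Consider the law which gives mass $Y_b/(1+Y)$ to $a_b$ and the remaining mass to $0$. Its mean is $\psi_q(x)-\lambda$ and its variance is $\psi_q'(x)$.

From now on $x=\sqrt qZ$ and $q=\beta\lambda^2$. Since
$$\lambda\le\psi_q\le\lambda+L\min(1,Y),\qquad EY\le C\varepsilon,\tag{2}$$
every solution of (1) has $r\le C\lambda^2$, and hence $\beta\le C$.

**Lemma 1.** *Let $\beta\le C$. Write $Y=Y_{\rm near}+Y_{\rm far}$, where $Y_{\rm near}$ collects the labels with $|b-\beta|<\eta$. There is $c(\eta)>0$ such that, for all measurable $g\ge0$ with $g(0)=0$,*
$$E\min(1,Y_{\rm far})^2\le\lambda^{4+c(\eta)},\qquad Eg(Y_{\rm near})\le(1+C\eta)\,\beta w\int_0^\infty\frac{g(y)}{y^2}\,dy .$$

*Proof.* Put $z_b:=\sqrt q\,a_b=\sqrt{2\ell\beta/b}$. As $w\le e^{-\ell}$, for $|t|\le1$ we have
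$$E\min(1,Y_b)^2\le EY_b^{1+t}\le\exp\Big(-\ell\big[1+t(1-\beta/b)-t^2\beta/b\big]\Big).$$
For a far label, take $|t|$ small depending on $\eta$, with the sign of $1-\beta/b$. The bracket then exceeds $1$ by an amount depending only on $\eta$. There are $O(\ell)$ labels, so the first bound follows.

For the second, assume that $w>0$ and that near labels exist, so that $\beta\ge\delta/2$. Their points $z_b$ equal $\sqrt{2\ell}(1+O(\eta))$ and are at least $(1-C\eta)/(\beta\sqrt{2\ell})$ apart. View $Y_{\rm near}$ as a function of $z=x/\sqrt q$, and let $\varphi$ be the standard normal density. Then
$$Y_{\rm near}\,\varphi(z)\le w\sum_{b\text{ near}}\varphi(z-z_b)\le(1+C\eta)w\beta\sqrt{2\ell},\qquad\frac{d}{dz}\log Y_{\rm near}\ge(1-C\eta)\sqrt{2\ell}.$$
Substitute $y=Y_{\rm near}(z)$. ∎

**Lemma 2.** *For $u_w$ and $0<\alpha\le\bar\alpha$, the equations (1) have a unique solution. It satisfies $q=\alpha\lambda^2(1+o(1))$ and $\alpha E\psi_q'^2\le0.74$. Moreover,*
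$$E\min(1,Y)^2\le\lambda^{4+c}\qquad\text{for }\alpha\in H.\tag{3}$$

*Proof.* Take any solution. Lemma 1 gives $E\min(1,Y)^2\le Cw_1$. As $L^2w_1=o(\lambda^2)$, (2) yields $r=\lambda^2(1+o(1))$, so $\beta=\alpha(1+o(1))$. For $\alpha\in H$ there are then no near labels, which proves (3).

Deleting the far labels changes the law described above by at most $\min(1,Y_{\rm far})$ in total variation. For near labels, $a_b^2=(1+O(\eta))2\ell/(\beta\lambda^2)$. Therefore
$$0\le\psi_q'\le\frac{2\ell}{\beta\lambda^2}\Big[\frac{Y_{\rm near}}{(1+Y_{\rm near})^2}+C\eta\min(1,Y_{\rm near})\Big]+CL^2\min(1,Y_{\rm far}).$$
Apply Lemma 1, using $\int_0^\infty(1+y)^{-4}dy=1/3$ and $4\ell^2w_1/\lambda^4=2\kappa$. This gives
$$\beta E\psi_q'^2\le 2\kappa/3+C\eta+o(1).$$
Since $2\kappa/3<0.734$, we get $\alpha E\psi_q'^2\le0.74$.

For uniqueness, let $r(q):=E\psi_q^2(\sqrt qZ)$. The equation $\partial_q\psi_q=-\frac12\psi_q''-\psi_q\psi_q'$ gives
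$$r'(q)=E\big[\psi_q'^2-2\psi_q^2\psi_q'\big].\tag{4}$$
As $\psi_q'\ge0$, the function $T(\alpha r(q))-q$ has negative derivative at each of its zeros. It is positive at $0$ and negative at $1$, so it has exactly one zero. ∎

**A lower bound for RS.** Let $\alpha\in F$ and $w=w_1$. On $\{Z\le\sqrt{2\ell}\}$ we have $Y\le e^\ell w_1\#B_\lambda\le C/\ell$. With $\Phi$ the normal distribution function, for each fixed $\eta$ and uniformly in $b\ge\alpha+\eta$,
$$E\frac{Y_b}{1+Y}\ge(1-o(1))\,w_1\Phi(\sqrt{2\ell}-z_b)=(1-o(1))\,w_1 .$$
Hence, uniformly over $[0,1]$-valued functions $\phi$ of total variation at most $2$,
$$\frac\alpha\varepsilon\,E\sum_b\phi(b)\frac{Y_b}{1+Y}\ge\alpha\kappa\int_{B\cap[\alpha,\infty)}\phi(b)\,db-o(1).\tag{5}$$
With $s=\alpha r$, the definition of RS can be rewritten as
$$\mathrm{RS}(\alpha,u_w)=f_0+\frac12\int_{\alpha\lambda^2}^s\big(T(s)-T(s')\big)ds'+\alpha E\log(1+Y).$$
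The integral is nonnegative, and $\log(1+Y)\ge Y/(1+Y)$. So (5) gives
$$\mathrm{RS}(\alpha,u_{w_1})\ge f_0+\varepsilon\,(m_\alpha-o(1)),\qquad m_\alpha:=\alpha\kappa\,\big|B\cap[\alpha,\infty)\big|.\tag{6}$$

## The hidden variables

Expanding each factor $e^{u_w(S_k)}$ attaches to pattern $k$ a variable $a(k)\in\{0\}\cup\{a_b:b\in B_\lambda\}$. The Gibbs measure becomes the $\sigma$-marginal of the measure with weights
$$w^{|a|}\prod_ke_{\lambda+a(k)}(S_k),$$
where $|a|$ is the size of the support of $a$. This is the usual representation by a restricted Boltzmann machine; see Barra–Genovese–Sollich–Tantari (Phys. Rev. E 97, 2018).

For $n\in\mathbb R^M$ put
$$X_i(n):=\frac1{\sqrt N}\sum_kJ_{ik}n_k,\qquad W(n):=e^{-n\cdot n/2}\prod_i\cosh X_i(n),\qquad D(a):=\frac{W(\lambda\mathbf 1+a)}{W(\lambda\mathbf 1)}.$$
Summing over $\sigma$,
$$Z_N=2^NW(\lambda\mathbf 1)\sum_aw^{|a|}D(a).\tag{7}$$
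The term $a=0$ equals $1$, so the Gibbs probability of $a$ is at most $w^{|a|}D(a)$.

We use the following terms.

- An event for one or two replicas is *negligible* if $e^{\lambda^6N}$ times its Gibbs probability tends to $0$ in $\mathbb P$-probability.
- A configuration $a$ is *sparse* if $|a|\le C_0\varepsilon N$, for a large constant $C_0$.
- A *part* of $a$ is obtained by setting some of its coordinates to $0$.
- The measure $\rho_a$ gives to the label $b$ the mass $(\varepsilon N)^{-1}\#\{k:a(k)=a_b\}$. Its total mass is $\|\rho_a\|$.

Finally put $\Delta(a,a'):=a\cdot a'/(\lambda^2N)$ and $\xi(x):=\alpha x/2+x^2/4$. Then
$$\Delta(a):=\Delta(a,a)=\int b^{-1}\rho_a(db),\qquad\ell|a|=\tfrac12\lambda^4N\|\rho_a\| .$$

**Lemma 3.** *For at most three sparse configurations $a^j$ and exponents $|m_j|\le1$,*
$$\frac1{\lambda^4N}\log\mathbb E\prod_jD(a^j)^{m_j}=\sum_{j,j'}m_jm_{j'}\,\xi\big(\Delta(a^j,a^{j'})\big)-\sum_jm_j\,\xi\big(\Delta(a^j)\big)+O(\lambda^2).$$

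*Proof.* Add the configuration $a^0=0$ with exponent $m_0=-\sum_{j\ge1}m_j$. The expectation factorizes over $i$. The Gaussians $X^j:=X_i(\lambda\mathbf 1+a^j)$ have covariances
$$\Gamma_{jj'}=\lambda^2\big(\alpha+\Delta(a^j,a^{j'})\big)+O(\lambda^4)=O(\lambda^2),$$
because the cross terms are $O(\lambda L\varepsilon)$.

Let $\Xi:=\sum_{j\ge0}m_j(\log\cosh X^j-\Gamma_{jj}/2)$. Using $\log\cosh x=x^2/2-x^4/12+O(x^6)$ and $0\le\log\cosh x\le x^2/2$, we get
$$\log\mathbb Ee^\Xi=\mathbb E\Xi+\tfrac12\mathbb E\Xi^2+O(\lambda^6)=-\tfrac14\sum_{j\ge0}m_j\Gamma_{jj}^2+\tfrac14\sum_{j,j'\ge0}m_jm_{j'}\Gamma_{jj'}^2+O(\lambda^6).$$
The terms in $\alpha^2$ cancel because $\sum_{j\ge0}m_j=0$. ∎

The next lemma imposes an entropy condition on every part of a configuration. Conditions of this kind govern the nonhierarchical random energy models of Bolthausen–Kistler (Ann. Appl. Probab. 16, 2006).

**Lemma 4.** *Let $0<\alpha\le\bar\alpha$ and $w\le w_1$. Outside a negligible event, $a$ is sparse and:*

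*(i) $\big|(\lambda^4N)^{-1}\log D(a')-\xi(\Delta(a'))\big|\le\eta$ for every part $a'$ of $a$;*

*(ii) $2\xi(\Delta(a'))\le\|\rho_{a'}\|+3\eta$ for every part $a'$ of $a$;*

*(iii) $\rho_a(I)\le\alpha\kappa|I|+\eta$ for every interval $I\subset(0,\bar\alpha]$.*

*Proof. Sparseness.* Condition on $X(\mathbf 1)$. The conditional mean of $W(n)$ is $W(\bar n\mathbf 1)$, where $\bar n$ is the average of the coordinates of $n$. By the law of large numbers, $N^{-1}\log W(t\mathbf 1)\to\Lambda(\alpha t^2)$ uniformly in $t\in[\lambda,L]$. As $\Lambda$ decreases, w.h.p. every $D(a)$ has conditional mean at most $e^{\varepsilon N}$. For $p>C_0\varepsilon N$,
$$\sum_{|a|=p}w^p\le(eMw_1\#B_\lambda/p)^p\le e^{-p}.$$
Markov's inequality shows that non-sparseness is negligible.

*(i)* Write $\xi_*=\xi(\Delta(a'))\le C$. Since $\Delta(a,a')=\Delta(a')$, Lemma 3 gives
$$\mathbb E\,D(a)D(a')^t=\exp\big(\lambda^4N[(t+t^2)\xi_*+O(\lambda^2)]\big).$$
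Taking $t=\pm c\eta$, the expectation of $D(a)$ on the event that $a'$ violates (i) is at most $2e^{-c\eta^2\lambda^4N}$. Summing over $a$ and its parts costs $\sum_a(2w)^{|a|}\le e^{C\varepsilon N}$, and $\varepsilon=o(\lambda^4)$.

*(ii)* By Lemma 3 and Markov's inequality, w.h.p. the sum of $w_1^{|a'|}D(a')$ over sparse $a'$ is at most $e^{C\varepsilon N}$. The same bound then holds for each term. Since $\log(1/w_1)=\ell(1+o(1))$,
$$\log D(a')\le\lambda^4N\big(\|\rho_{a'}\|/2+o(1)\big).$$
Compare this with (i).

*(iii)* Let $p=\lceil\lambda^5N\rceil$. The claim is trivial if $M<p$. For a set $A$ of $p$ patterns, let $Z^A$ and $\langle\cdot\rangle^A$ refer to the system without them. By $u_w\ge u_0$ and Jensen's inequality,
$$Z_N/Z^A\ge\exp\Big(\lambda\sum_{k\in A}\langle S_k\rangle^A-p\lambda^2/2\Big).$$
Given the other patterns, the sum is centered Gaussian with variance at most $p$. So $Z_N\ge e^{-\sqrt\lambda p}Z^A$ for all $A$, on an event $\Omega$ whose complement has probability at most $(e\bar\alpha\lambda^{-5})^pe^{-p/(8\lambda)}=o_N(1)$.

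The Gibbs probability that all patterns in $A$ have labels in $I$ equals
$$\frac{Z^A}{Z_N}\Big\langle\prod_{k\in A}\ \sum_{b\in I\cap B_\lambda}w\,e_{\lambda+a_b}(S_k)\Big\rangle^A .$$
The bracket has mean $w_I^p$, where $w_I:=w\#(I\cap B_\lambda)\le\kappa\varepsilon(|I|+1/\ell)$. Summing over $A$, the count $N_I:=\varepsilon N\rho_a(I)$ satisfies
$$\mathbb E\big[\langle(N_I-p)_+^p\rangle;\Omega\big]\le\big(e^{\sqrt\lambda}Mw_I\big)^p .$$
Hence $\{N_I>p+e^{2\sqrt\lambda}Mw_I\}$ is negligible. There are only finitely many sets $I\cap B_\lambda$, and (iii) follows. ∎

Applying (ii) to the part with labels in an interval $I$ gives
$$\int_I\Big(\frac\alpha b-1\Big)\rho_a(db)+\frac12\Big(\int_I\frac{\rho_a(db)}b\Big)^2\le3\eta.\tag{8}$$
For $I=(0,\alpha)$ the first term is nonnegative, so
$$\rho_a\big((0,\alpha)\big)\le C\sqrt\eta.\tag{9}$$

## Failure of the formula on $F$

Let $\alpha\in F$ and $w=w_1$. Put
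$$\zeta:=(\sqrt\kappa-1)\delta,\qquad\gamma:=(\sqrt\kappa-1)\frac{\zeta^2}2,\qquad\phi(b):=\Big(\frac{\alpha+\zeta}b-1\Big)\mathbf 1_{[\alpha,\alpha+\zeta]}(b).$$
Then $[\alpha,\alpha+\zeta]\subset B$ and $\alpha+\zeta\le\sqrt\kappa\,\alpha$. Therefore
$$\alpha\kappa\int\phi\,db\ge\frac{\alpha\kappa}{\alpha+\zeta}\,\frac{\zeta^2}2\ge\frac{\zeta^2}2+\gamma.\tag{10}$$
On the other hand, (8) and the inequality $x^2/2\ge\zeta x-\zeta^2/2$ give
$$\int\phi\,d\rho_a\le\frac{\zeta^2}2+3\eta.\tag{11}$$
Thus the Gibbs measure uses fewer labels just above $\alpha$ than (5) predicts.

Let $\mathcal A$ be the deterministic set of sparse configurations satisfying (9) and (11). For $0<t\le1$ and $\tau>0$, let $\Theta:=t\phi+\tau\mathbf 1_{(0,\alpha)}$. By (10),
$$\sum_aw_1^{|a|}e^{-\varepsilon N\int\Theta\,d\rho_a}=\Big(1+w_1\sum_be^{-\Theta(b)}\Big)^M\le\exp\Big(\varepsilon N\Big[m_\alpha-t\Big(\frac{\zeta^2}2+\gamma\Big)+Ct^2+Ce^{-\tau}+o(1)\Big]\Big).$$
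Using (9) and (11),
$$\frac1{\varepsilon N}\log\sum_{a\in\mathcal A}w_1^{|a|}\le m_\alpha-t\gamma+Ct^2+Ce^{-\tau}+3\eta+C\tau\sqrt\eta+o(1).$$
Choose $t$ small, then $\tau$ large, then $\eta<\gamma/8$ small. The right side is then at most $m_\alpha-c$.

W.h.p., $\mathcal A$ carries at least half of the sum in (7). On $\mathcal A$, Lemma 3 gives $\mathbb ED(a)\le e^{C\lambda^6N}$. So w.h.p.
$$N^{-1}\log Z_N\le f_0+\varepsilon(m_\alpha-c/2).$$
The function $\log Z_N$ is $L\sqrt M$-Lipschitz in $J$, so Gaussian concentration transfers this bound to $\limsup f_N$. With (6), we obtain
$$\limsup_{N\to\infty}f_N(\alpha,u_{w_1})\le\mathrm{RS}(\alpha,u_{w_1})-c\varepsilon\qquad(\alpha\in F).\tag{12}$$

## Localization of the overlap on $H$

**Lemma 5.** *For $\alpha\in H$ and $w\le w_1$, the events*
$$\big\{|R_{12}-\alpha\lambda^2|>\eta\lambda^2\big\}\qquad\text{and}\qquad\Big\{N^{-1}\sum_ku_w'(S_k)^2>1\Big\}$$
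*are negligible.*

*Proof.* We first show that every part of a typical configuration has entropy to spare. Let $a$ be sparse and satisfy (iii) and (9), and let $a'$ be a part of $a$. Let $\mu$ be the restriction of $b^{-1}\rho_{a'}(db)$ to $[\alpha+\delta,\infty)$. Since $\alpha\kappa\le\alpha+\delta$, (iii) gives
$$\mu([\alpha+\delta,b])\le b-\alpha-\delta/2\qquad(b\ge\alpha+\delta).$$
Hence
$$\tfrac12\|\mu\|^2\le\int\mu([\alpha+\delta,b])\,\mu(db)\le\int(b-\alpha-\delta/2)\,\mu(db),$$
and so $2\xi(\|\mu\|)\le(1-\delta/(2\bar\alpha))\|\rho_{a'}\|$. There are no labels in $[\alpha,\alpha+\delta)$, so (9) gives $\Delta(a')\le\|\mu\|+C\sqrt\eta$. If $a$ also satisfies (i), it follows that
$$D(a')\le\exp\big((1-c)\ell|a'|+C\sqrt\eta\,\lambda^4N\big).\tag{13}$$

Now take two replicas $a^1,a^2$ as in Lemma 4. Let $A$ be the intersection of their supports, and let $a'$ be the restriction of $a^2$ to $A$. By (13), the Gibbs probability of the pair is at most
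$$w^{|a^1|+|a^2|}\,\frac{D(a^1)D(a^2)}{D(a')}\,\exp\big((1-c)\ell|A|+C\sqrt\eta\,\lambda^4N\big).$$
We have $\Delta(a^1,a^2)=\Delta(a^1,a')$ and $\Delta(a^2,a')=\Delta(a')$. The main terms in Lemma 3 therefore cancel, and the ratio has mean at most $e^{C\lambda^6N}$.

Summing the weights over $a^1$, over $A$, and over $a^2$ outside $A$ costs $e^{C\varepsilon N}$. Summing over the labels of $a^2$ on $A$ gives $(w\#B_\lambda)^{|A|}\le e^{-\ell|A|}$. So those pairs with $|A|\ge\eta^{1/4}\varepsilon N$ have expected Gibbs probability at most
$$\exp\big(\lambda^4N[-c\eta^{1/4}+C\sqrt\eta+o(1)]\big).$$
Outside a negligible event, we thus have $\Delta(a^1,a^2)\le\eta^{1/4}/\delta$.

Given $J,a^1,a^2$, the spins are independent. By Hoeffding's inequality, outside a negligible event $R_{12}$ is within $\eta\lambda^2$ of
$$\frac1N\sum_i\operatorname{th}X_i(\lambda\mathbf 1+a^1)\,\operatorname{th}X_i(\lambda\mathbf 1+a^2).$$
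For a fixed sparse pair, the summands are i.i.d. under $\mathbb P$. They have subexponential norm $O(\lambda^2)$ and mean $\lambda^2(\alpha+\Delta(a^1,a^2))+O(\lambda^4)$. By Bernstein's inequality, a deviation of $\eta\lambda^2$ has probability at most $2e^{-c\eta^2N}$. There are at most $e^{C\lambda^4N}$ sparse pairs, so w.h.p. none deviates. This proves the first claim with $C\eta^{1/4}$ in place of $\eta$, which suffices.

For the second claim, $u_w'(S_k)$ is the Gibbs mean of $\lambda+a(k)$ given $\sigma$. The quantity $N^{-1}\sum_k(\lambda+a(k))^2$ is at most $C\lambda^2$ for sparse $a$, and at most $\bar\alpha L^2$ always. Apply Jensen's and Markov's inequalities. ∎

## The cutoff

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. For $K\ge1$ and $0\le\theta\le1$, put
$$v(x)=v_{w,\theta}(x):=u_w(x)\big(1-\theta+\theta\chi(x/K)\big).$$
The two potentials of the theorem are $v_{w_1,1}$ and $v_{w_1,0}=u_{w_1}$. We choose $K$ large after $\lambda$. Uniformly in $K$, we have $|v'|\le CL$ and $|v''|\le CL^2$.

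For $v$, the function $\psi_q$ is the mean of $v'$ under a Gaussian law tilted by $e^v$. Its derivative is the mean of $v''$ plus the variance of $v'$, and is therefore bounded. By dominated convergence and (4), the quantities $r(q)$, $r'(q)$ and $E\psi_q'^2$ for $v$ converge to those for $u_w$ as $K\to\infty$, uniformly in $q,w,\theta$.

By compactness of $\{0\le\alpha\le\bar\alpha,\ 0\le w\le w_1\}$, all solutions of (1) for $v$ converge uniformly to the solution for $u_w$. For large $K$, the function $T(\alpha r(q))-q$ again has negative derivative at each zero, and $\alpha E\psi_q'^2\le3/4$ there. **This proves a).** It also shows that $\mathrm{RS}(\alpha,v)\to\mathrm{RS}(\alpha,u_w)$ uniformly.

The standard bound on the norm of a Gaussian matrix gives $\max_\sigma\sum_kS_k^2\le CN$ w.h.p. For large $K$ we then have
$$\max_\sigma\Big|\sum_k(v-u_w)(S_k)\Big|\le CLN/K\le\lambda^7N.\tag{14}$$
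So (12) persists for $v_{w_1,\theta}$ with a smaller $c$. **This proves the first assertion of c).**

By (14), an event for the spins which is negligible for $u_w$ has $\nu$-probability $o_N(1)$ for $v$. Put
$$Q_{12}:=\frac1N\sum_kv'(S_k^1)v'(S_k^2).$$
W.h.p., at most $CN/K^2$ of the $|S_k|$ exceed $K$. Lemmas 2 and 5 therefore give, for the potential $v$ and its fixed point,
$$\nu\big(|R_{12}-q|>2\eta\lambda^2\big)+\nu\big(|Q_{12}|>2\big)=o_N(1)\qquad(\alpha\in H).\tag{15}$$

## The cavity argument

We use versions of Talagrand's two cavity interpolations, one for a spin and one for a pattern. His smallness assumption is replaced by (3) and (15).

For a function of $p$ replicas, define coefficients $c_{jj'}$, for $j<j'\le p+2$, by
$$c_{jj'}=1\quad(j'\le p),\qquad c_{j,p+1}=-p\quad(j\le p),\qquad c_{p+1,p+2}=p(p+1)/2,$$
and $c_{jj'}=0$ otherwise. Below, $g$ and the $g_k$ are standard Gaussians which are integrated inside the partition function, independently for each replica. The Gaussian $Z$ is part of the disorder.

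**The spin.** For $s\ge0$, replace $J_{Nk}$ by $\sqrt tJ_{Nk}+\sqrt{1-t}\,g_k$, and add $\sqrt{(1-t)s}\,Z\sigma_N$ to the Hamiltonian. Call the resulting average $\tilde\nu_t$. Then $\tilde\nu_1=\nu$. At $t=0$, the spin $\sigma_N$ is decoupled from the others and has Gibbs mean $\operatorname{th}(\sqrt sZ)$.

For bounded $f$ depending on the spins and on $(J_{ik})_{i<N}$, Gaussian integration by parts gives
$$\frac d{dt}\tilde\nu_t(f)=\sum_{j<j'}c_{jj'}\,\tilde\nu_t\big(f\sigma_N^j\sigma_N^{j'}(Q_{jj'}-s)\big)+o_N(1).\tag{16}$$
The one-replica terms from $J_{Nk}$ and $g_k$ cancel. Here $Q$ is evaluated without the contribution of the last spin. This changes it by $o_N(1)$ in mean, because $v'$ and $v''$ are bounded.

**The pattern.** For $q\in[0,1]$, replace $S_M$ by
$$x:=\sqrt t\,S_M+\sqrt{1-t}\,\big(\sqrt qZ+\sqrt{1-q}\,g\big),$$
and call the average $\nu_t$. Then $\nu_1=\nu$. Under $\nu_0$, the $x^j$ are independent of the spins and of the other patterns, and $\nu_0(v'(x^1)v'(x^2))=r(q)$.

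Let $P(x^1,\dots,x^p)$ be smooth and bounded with bounded derivatives. Let $G$ be a bounded function of the spins and of the other patterns. With $\mathcal D_j:=\partial/\partial x^j+v'(x^j)$,
$$\frac d{dt}\nu_t(PG)=\sum_{j<j'}c_{jj'}\,\nu_t\big((\mathcal D_j\mathcal D_{j'}P)\,G\,(R_{jj'}-q)\big).\tag{17}$$
The one-replica terms cancel because $x$ has total variance $1$ for every $t$. In this interpolation we omit the last pattern from $Q$, at a cost $o_N(1)$.

By Gronwall's inequality applied to (16) and (17), an admissible event of $\nu$-probability $o_N(1)$ has probability $o_N(1)$ uniformly along the corresponding interpolation.

**Lemma 6.** *Let $0<\alpha\le\bar\alpha$. Suppose that, along a subsequence, $R_{12}\to q$ in $\nu$-probability for some $q\in[0,1]$. Then $(q,r(q))$ solves (1). Along the same subsequence, $\nu(h(S_M))\to\nu_0(h(x))$ for every continuous $h$ of at most exponential growth.*

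*Proof.* The right side of (17) tends to $0$. This gives the last claim for smooth, compactly supported $h$. It extends to the stated class because the exponential moments of $S_M$ under $\nu$ are bounded in $N$. To see this, use $1/\langle e^{v(S_M)}\rangle\le\langle e^{-v(S_M)}\rangle$ in the system without the last pattern.

Put $r=r(q)$ and $s=\alpha r$. By symmetry between the patterns,
$$\nu\big((Q_{12}-s)^2\big)=\alpha\,\nu_1\big((v'(x^1)v'(x^2)-r)(Q_{12}-s)\big)+o_N(1).\tag{18}$$
The corresponding $\nu_0$-average vanishes, so $Q_{12}\to s$. Now (16) gives $q=\lim\nu(\sigma_N^1\sigma_N^2)=T(s)$. ∎

**Proof of b).** Let $\alpha\in H$, let $(q,r)$ solve (1) for $v=v_{w,\theta}$, and put $s=\alpha r$. Write
$$V_R:=\nu\big((R_{12}-q)^2\big),\qquad V_Q:=\nu\big((Q_{12}-s)^2\big).$$
By (15), (16) and Gronwall's inequality, $\tilde\nu_t(f)\le C\nu(f)+o_N(1)$ for bounded $f\ge0$ of two replicas. By symmetry, $V_R=\nu((\sigma_N^1\sigma_N^2-q)(R_{12}-q))$, and the corresponding $\tilde\nu_0$-average is $o_N(1)$. So (16) and Cauchy–Schwarz give
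$$V_R\le C\sqrt{V_RV_Q}+o_N(1).\tag{19}$$

For the pattern, let $\pi:=1-e_\lambda e^{-u_w}$ and
$$\Psi(x):=\lambda^2+L^2\pi(x)+L^2\frac{1+x^2}{K^2+x^2}.$$
We have $u_w'^2+u_w''\le\lambda^2+L^2\pi$ and $0\le\pi'\le L\pi$. Hence $v'^2+|v''|\le C\Psi$ and $|\Psi'|\le L\Psi$. Write $\Psi_j=\Psi(x^j)$ and
$$P_{jj'}:=\big(\sqrt{\Psi_1\Psi_2}+r\big)\sqrt{\Psi_j\Psi_{j'}} .$$
Then, for $j\ne j'$ and $i\ne i'$,
$$\big|\mathcal D_j\mathcal D_{j'}\big(v'(x^1)v'(x^2)-r\big)\big|\le CP_{jj'},\qquad|\mathcal D_i\mathcal D_{i'}P_{jj'}|\le CL^2P_{jj'}.\tag{20}$$

By Cauchy–Schwarz, $\nu_0(P_{jj'})\le C\nu_0(\Psi_1\Psi_2)$. As $K\to\infty$, the last average converges uniformly to $E\big[(\lambda^2+L^2Y/(1+Y))^2\big]$. So (3) gives, for large $K$,
$$\nu_0(P_{jj'})\le\lambda^{c_1},\tag{21}$$
where $c_1>0$ does not depend on $\eta$.

Let $P$ be $1$ or one of the $P_{jj'}$, and let $G\ge0$ depend on at most four replicas. By (15), (17), (20) and $L^2\lambda^2\le C\ell$,
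$$\Big|\frac d{dt}\nu_t(PG)\Big|\le C\eta\ell\,\nu_t(PG)+o_N(1).$$
Consequently, for all $t,t'\in[0,1]$,
$$\nu_t(PG)\le\lambda^{-C_1\eta}\,\nu_{t'}(PG)+o_N(1).\tag{22}$$

We now estimate (18) by (17) and (20). The resulting terms have the form $\nu_t(P_{jj'}G)$ with $G=|R_{jj'}-q|\,|Q_{12}-s|$. Use (22) to pass to $t=0$, where the average factorizes. Apply (21) to the first factor, and use (22) again to bring the second back to $t=1$. This gives
$$V_Q\le C\lambda^{c_1-2C_1\eta}\sqrt{V_RV_Q}+o_N(1).\tag{23}$$
Choose $\eta\le c_1/(4C_1)$ and then $\lambda$ small. Multiplying (19) and (23) shows that $V_RV_Q\to0$. Then (19) gives $V_R\to0$.

It remains to compute the free energy. Follow the path on which $w$ goes from $0$ to $w_1$ with $\theta=0$, and then $\theta$ goes from $0$ to $1$. Let a dot denote the derivative along it. By Lemma 6,
$$\dot f_N=\frac MN\,\nu\big(\dot v(S_M)\big)\longrightarrow\alpha\,\nu_0\big(\dot v(x)\big).$$
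The convergence is bounded, since $\dot v$ has uniformly at most exponential growth. The fixed point is differentiable along the path by the implicit function theorem, and Gardner's expression is stationary in $(q,r)$ at (1). So the limit is the derivative of $\mathrm{RS}(\alpha,v)$. The formula holds at the starting point $u_0$, and hence along the whole path. ∎

**End of the proof of c).** Let $\alpha\in F$ and $w=w_1$. With $\phi$ as in (10), put
$$h:=e^{-u_w}\sum_b\phi(b)\,w\,e_{\lambda+a_b}.$$
For the potential $u_w$, the quantity $(\varepsilon N)^{-1}\sum_kh(S_k)$ is the Gibbs mean of $\int\phi\,d\rho_a\le\bar\alpha/\varepsilon$ given $\sigma$. By (11) and Markov's inequality, it exceeds $\zeta^2/2+4\eta$ only on a negligible event. Using (14) and $\eta<\gamma/8$, we get for the potential $v$
$$\limsup_N\frac\alpha\varepsilon\,\nu\big(h(S_M)\big)\le\frac{\zeta^2}2+\frac\gamma2 .$$

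Suppose that $\operatorname{Var}_\nu(R_{12})\to0$ along a subsequence. Since $\nu(R_{12})\in[0,1]$, Lemma 6 applies along a further subsequence. It gives $\nu(h(S_M))\to\nu_0(h(x))$, evaluated at the solution of (1). As $K\to\infty$, this limit converges uniformly to $E\sum_b\phi(b)Y_b/(1+Y)$. By (5) and (10), for small $\lambda$ and large $K$,
$$\frac\alpha\varepsilon\,\nu_0\big(h(x)\big)\ge\frac{\zeta^2}2+\frac{3\gamma}4 .$$
This is a contradiction, and the theorem is proved. ∎

## Remarks

a) Subtracting a constant makes the compactly supported example nonpositive, so it is a perceptron with a smooth activation $e^u\le1$. Hard constraints are not covered, and the theorem says nothing against the Gardner–Derrida prediction for half-spaces.

b) The potential depends on $F,\delta,\bar\alpha$. The theorem does not decide the formula for $0<\operatorname{dist}(\alpha,F)<2\delta$ or for $\alpha>\bar\alpha$. The defect proved on $F$ is small, of order $\lambda^4/\log(1/\lambda)$.

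c) Two thresholds appear in the construction. The entropy condition (8) is violated by the predicted label density as soon as $\kappa>1$, while the de Almeida–Thouless quantity is at most $2\kappa/3+o(1)$. The gap between $1$ and $3/2$ is what allows a) and c) to hold together.

d) For general smooth potentials, no choice of conditioning can prove the Gardner formula from the three assumptions of the TAP theorem alone. This remains so if one also assumes that the formula holds at a smaller and at a larger density.
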